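\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Algorithm}{Algorithm}

\def\ep{\hbox{ }\hfill$\Box$}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\Prob{\mathrm{Prob}}

\begin{document}
\title{A Quasi-Polynomial Convergence Test for Well-Conditioned Second Order Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transition probability tensor $P$ of order $3$ and dimension $n$ generates the second order Markov process $x_s=Px_{s-1}x_{s-2}$ on the simplex. The usual criteria for its convergence are sufficient conditions of contraction type. We give a complete test. Let the condition number $\kappa(P)$ be the worst ratio of the long-run error of the process to the size of the perturbations made at each step, both in the $1$-norm. It is finite exactly when the process converges $R$-linearly, uniformly in the initial distributions. For each fixed $K$, we prove that every chain with $\kappa(P)\le K$ mixes in time quasi-polynomial in $n$. We also give a deterministic quasi-polynomial algorithm which, for rational $P$, certifies either uniform $R$-linear convergence or $\kappa(P)>K$. The power of $\log n$ in both bounds depends on $K$. Neither bound can be made polynomial: there are chains with $\kappa(P)$ below an absolute constant and mixing time $n^{\Omega(\log n)}$, and under the Exponential Time Hypothesis no such test runs in time $n^{o(\log n)}$. The upper bounds come from a finite model, valid for every tensor, which at any fixed accuracy stores only polylogarithmically many bits.
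\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Transition probability tensor, second order Markov chain, mixing time, condition number, quasi-polynomial algorithm
\vspace{3mm}

\noindent {\bf AMS subject classifications (2020):}\hspace{2mm} 15A69; 60J10; 60J22; 37B65; 68Q25
\end{abstract}

\section{Introduction}

\hspace{4mm} Whether an ordinary Markov chain converges can be read from the zero pattern of its matrix. No comparable test is known for the tensor model of a higher order chain, which is used for sequence data and for ranking \cite{ln,gly}. Even a positive tensor may have several stationary distributions \cite{cz}.

Let $P=(p_{ijk})$ be a {\em transition probability tensor} of order $3$ and dimension $n\ge2$, that is, $p_{ijk}\ge0$ and $\sum_ip_{ijk}=1$. Write $(Puv)_i=\sum_{j,k}p_{ijk}u_jv_k$. Let $\Delta_n$ be the simplex of probability vectors and $\|\cdot\|$ the $1$-norm. A {\em trajectory} is a sequence with $x_0,x_1\in\Delta_n$ and
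\begin{equation}\label{proc}
x_s=Px_{s-1}x_{s-2},\qquad s=2,3,\ldots.
\end{equation}
Following \cite{hq,ft}, we call (\ref{proc}) the second order Markov process. It is nonlinear, and differs from the linear chain on pairs of states. We call $P$ {\em uniformly convergent} if there are $x^*\in\Delta_n$, $c>0$ and $\rho\in(0,1)$ such that $\|x_s-x^*\|\le c\rho^s$ for all trajectories. Its {\em mixing time} is then the least $t$ such that $\|x_s-x^*\|\le\frac12$ for all trajectories and all $s\ge t$.

Hu and Qi \cite{hq} raised the question of when (\ref{proc}) converges, and proved $R$-linear convergence when all entries of $P$ are at least some $\delta>\frac1{2n}$. Fasino and Tudisco \cite{ft} weakened this to $\mathcal T_L+\mathcal T_R<1$, where $\mathcal T_L$ and $\mathcal T_R$ are the ergodicity coefficients of $P$ in its two arguments. For the power method and for general nonlinear Markov chains there are related one-step criteria \cite{ln,cz,b} and multistep criteria \cite{sh,hs}. The one-step criteria are only sufficient. The multistep criteria involve optimization over the whole simplex, and come without a bound on the number of steps that may be needed. Outside such conditions and some special models, little is known about rates of convergence; see the discussion in \cite{cs}.

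We replace contraction by stability under small errors. An {\em $\eps$-trajectory} is a sequence in $\Delta_n$ with $\|y_s-Py_{s-1}y_{s-2}\|\le\eps$ for all $s\ge2$. The {\em condition number} $\kappa(P)$ is the least $K\ge0$ for which there is an $x^*\in\Delta_n$ with
\begin{equation}\label{kappa}
\limsup_{s\to\infty}\|y_s-x^*\|\le K\eps\quad\mbox{for all $\eps>0$ and all $\eps$-trajectories}.
\end{equation}
If there is no such $K$, then $\kappa(P)=\infty$. This is the asymptotic gain of input-to-state stability \cite{jw}. The conditions of \cite{hq} and \cite{ft} give $\kappa(P)\le1/(2n\delta-1)$ and $\kappa(P)\le1/(1-\mathcal T_L-\mathcal T_R)$, respectively. We shall see that $\kappa(P)<\infty$ if and only if $P$ is uniformly convergent.

The definition (\ref{kappa}) says nothing about time, and it concerns a continuum of infinite sequences. Discretizing the simplex gives a mixing bound and a test that are exponential in $n$. Our main result is that for an integer $K\ge1$ both can be reduced to
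\begin{equation}\label{B}
B(n,K):=\exp\left((K\log_2 2n)^{CK^3}\right),
\end{equation}
where $C$ is an absolute constant. Precisely, if $\kappa(P)\le K$, then the mixing time is at most $B(n,K)+13K$. For rational $P$ of bit length $b$, an algorithm with running time $B(n,K)\,b^{O(1)}$ proves either that $P$ is uniformly convergent or that $\kappa(P)>K$. No positivity, symmetry or contraction is assumed. We also show that, for $K$ above an absolute constant, $n^{\Omega(\log n)}$ is a lower bound in both statements: unconditionally for the mixing time, and under the Exponential Time Hypothesis \cite{ip} for the test.

The reason for the upper bounds is that a state drawn from $x_s$ depends essentially on only $O(\log n)$ of its exponentially many ancestors. A small perturbation, applied for $O(\log\log n)$ steps, replaces all of these. Hence the process can be restarted again and again from a sample of polylogarithmic size.

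Several ingredients come from elsewhere. The representation of a quadratic evolution by trees is classical \cite{mk}. Graphs of approximate orbits are a standard tool in dynamics \cite{o}, and it is known that noise bounds the memory of a dynamical system \cite{bsr}; in those works the number of states is that of a grid. Small samples give quasi-polynomial algorithms for static problems such as Nash equilibria \cite{lmm}. The decomposition in Lemma \ref{lem-key} is that of \cite{glm,kmr} in communication complexity, and the second moment computation after it resembles \cite{mnsz}. That quadratic systems can simulate computation was shown in \cite{arv}, for succinctly described and unperturbed systems.

Section 2 contains local consequences of (\ref{kappa}). The finite model is constructed in Section 3. The mixing bound and the test are proved in Section 4. The last section gives the examples that prove the lower bounds.

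\section{The condition number}

\hspace{4mm} In this section, we study the process near its limit. We have $\|Puv\|\le\|u\|\|v\|$ for all real vectors $u,v$. By induction, an $\eps$-trajectory $y$ and the trajectory $x$ with the same first two terms satisfy
\begin{equation}\label{drift}
\|y_s-x_s\|\le2^s\eps.
\end{equation}
If $\kappa(P)<\infty$, then every trajectory tends to $x^*$, so $x^*$ is the unique solution of $Pxx=x$ in $\Delta_n$.

Let $Z$ be the space of vectors in $\mathbb R^n$ with sum zero, and give $Z\times Z$ the norm $\max\{\|u\|,\|v\|\}$. For $z\in\Delta_n$, define a linear map on $Z\times Z$ by
\[
J_z(u,v):=(Puz+Pzv,\;u).
\]
Then $\|J_z-J_{z'}\|\le2\|z-z'\|$, and $J_{x^*}$ is the linearization of (\ref{proc}) at $x^*$.

\begin{Lemma}\label{lem-loc}
Suppose that $\kappa(P)\le K$ for an integer $K\ge1$, and put $\ell:=12K+1$.
\begin{itemize}
\item[(a)] A finite $\eps$-trajectory with $y_0=y_1=x^*$ stays within $K\eps$ of $x^*$.
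\item[(b)] If a trajectory has $H:=\max_{t\le s<t+\ell}\|x_s-x^*\|\le\frac1{4K}$, then $\|x_s-x^*\|\le2^{-j}H$ for all $j\ge0$ and $s\ge t+j\ell$.
\item[(c)] $\sum_{s\ge0}\|J_{x^*}^s\|\le208K^2$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.} (a) We may assume $\eps>0$. Continue the sequence by (\ref{proc}) until two consecutive terms are within $\eps/2$ of $x^*$. Then append the given sequence again, and repeat. The result is an $\eps$-trajectory in which each given term occurs infinitely often. Now use (\ref{kappa}).

(b) Take $t=0$ and write $h_s:=x_s-x^*$. Put $\lambda_0:=0$ and $\lambda_s:=(s-1)/(12K)$ for $1\le s\le\ell$. The points $y_s:=x^*+\lambda_sh_s$ lie in $\Delta_n$, and $y_s-Py_{s-1}y_{s-2}$ equals
\[
(\lambda_s-\lambda_{s-1})Ph_{s-1}x^*+(\lambda_s-\lambda_{s-2})Px^*h_{s-2}+(\lambda_s-\lambda_{s-1}\lambda_{s-2})Ph_{s-1}h_{s-2}.
\]
Its norm is at most $\frac H{4K}+H^2\le\frac H{2K}$. Since $y_0=y_1=x^*$ and $y_\ell=x_\ell$, part (a) gives $\|h_\ell\|\le H/2$. Sliding the window forward proves (b).

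(c) Consider a solution of $h_s=Ph_{s-1}x^*+Px^*h_{s-2}$ in which one of $h_0,h_1$ is $e_i-x^*$ and the other is $0$. Here $e_i$ is a coordinate vector. For small $\eta>0$, the trajectory starting from $x^*+\eta h_0$ and $x^*+\eta h_1$ is $x^*+\eta h_s+O(\eta^2)$ at each fixed $s$. Preceded by $x^*,x^*$, it is a $4\eta$-trajectory. Letting $\eta\to0$ in (a) and (b) gives $\|h_s\|\le4K\,2^{-\lfloor s/\ell\rfloor}$. Every $u\in Z$ equals $\sum_iu_i(e_i-x^*)$. Therefore $\|J_{x^*}^s\|\le8K\,2^{-\lfloor s/\ell\rfloor}$, and the sum is at most $16K\ell\le208K^2$. \ep

\begin{Lemma}\label{lem-pert}
Let $J,E_1,E_2,\ldots$ be linear maps of $Z\times Z$ with $\sum_{s\ge0}\|J^s\|\le\sigma$ and $\|E_j\|\le\frac1{2\sigma}$. Put $\Pi_s:=(J+E_s)\cdots(J+E_1)$ and $\Pi_0:=I$. Then
\[
\sum_{s\ge0}\|\Pi_s\|\le2\sigma\quad\mbox{and}\quad\|\Pi_s\|\le2\sigma\left(1-\tfrac1{2\sigma}\right)^s.
\]
\end{Lemma}

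\noindent{\bf Proof.} We have $\Pi_s=J^s+\sum_{j=1}^sJ^{s-j}E_j\Pi_{j-1}$. So each partial sum $U$ of $\sum\|\Pi_s\|$ satisfies $U\le\sigma+U/2$, which gives the first bound. For a vector $d$, let $r_s:=\sum_{j\ge s}\|\Pi_jd\|$. The first bound, applied to $E_{s+1},E_{s+2},\ldots$, gives $r_s\le2\sigma\|\Pi_sd\|=2\sigma(r_s-r_{s+1})$. Thus $r_{s+1}\le(1-\frac1{2\sigma})r_s$, and the second bound follows. \ep

\section{A finite model of the process}

\hspace{4mm} In this section, we approximate the process by paths in a small graph. The first subsection treats an arbitrary random function with $n$ values. The second applies the result to the tree of ancestors of (\ref{proc}).

\subsection{General stochastic kernels}

\hspace{4mm} Write $[n]:=\{1,\ldots,n\}$, and let $W(b\,|\,z)$ be a stochastic kernel from $z\in[n]^L$ to $b\in[n]$. For $\nu=(\nu_1,\ldots,\nu_L)\in\Delta_n^L$, let $W(\nu)\in\Delta_n$ be the law of the output when the inputs are independent with laws $\nu_i$.

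\begin{Lemma}\label{lem-key}
Let $\mu_1,\ldots,\mu_L\in\Delta_n$ and $M\ge2L$. Let each of $\nu_i$ and $\nu_i'$ be the empirical distribution of $M$ draws from $\mu_i$, with all $2LM$ draws independent. Let $S\subseteq[L]$ be a random set, independent of the draws, with $\Prob(i\in S)\le p$ for all $i$. Let $\nu^S$ be obtained from $\nu$ by replacing $\nu_i$ with $\nu_i'$ for $i\in S$. Then, for every integer $k\ge1$,
\begin{equation}\label{key}
\E\|W(\nu^S)-W(\nu)\|\le2pk+2n2^{-k}+4\sqrt{L/M}.
\end{equation}
\end{Lemma}

The first term does not depend on $L$. This is essential, since we shall have $pL\gg1$.

\vspace{2mm}
\noindent{\bf Proof.} We work on the support of $\mu:=\mu_1\otimes\cdots\otimes\mu_L$, and write $\mu_I$ for its marginal on $I\subseteq[L]$. The proof has three parts.

{\bf I}. {\em Decomposition.} Fix $b$, and start with the measure $m(z):=W(b\,|\,z)\mu(z)$. As long as its total mass $|m|$ exceeds $2^{-k}$, choose $I\subseteq[L]$ and a value $\zeta$ of $z_I$, with $|I|$ as large as possible, such that
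\[
c:=m(z_I=\zeta)\ge2^{|I|}\,|m|\,\mu_I(\zeta).
\]
The empty set qualifies. Since $m\le\mu$, we have $|I|<k$. On $\{z_I=\zeta\}$, write $m(z)=c\,g(z_{I^c})\mu_{I^c}(z_{I^c})$, where $g\ge0$ has mean $1$ under $\mu$. For $T\subseteq I^c$, let $g_T:=\E_\mu[g\,|\,z_T]$. Maximality of $|I|$ gives
\begin{equation}\label{dense}
g_T\le2^{|T|}.
\end{equation}
Set $m$ to zero on $\{z_I=\zeta\}$ and repeat. The support of $m$ shrinks, so the procedure stops. We obtain
\[
W(b\,|\,z)=\sum_{\alpha\in\mathcal A_b}c_\alpha\frac{1[z_{I_\alpha}=\zeta_\alpha]}{\mu_{I_\alpha}(\zeta_\alpha)}\,g_\alpha(z_{I_\alpha^c})+R_b(z),
\]
where $R_b\ge0$, $\E_\mu R_b\le2^{-k}$ and $\sum_b\sum_{\alpha\in\mathcal A_b}c_\alpha\le1$.

{\bf II}. {\em The factors $g_\alpha$ average out.} Let $g$ be one of them, and let $\nu(g)$ be its mean under the product of the $\nu_i$. Then $\E\nu(g)=1$. To compute $\nu(g)^2$, select one of the $M$ draws in each coordinate of $I^c$, and do this twice independently. The two selections agree exactly on a given set $T$ with probability at most $M^{-|T|}$. In that case the product of the two values of $g$ has expectation $\E_\mu g_T^2\le2^{|T|}$, by (\ref{dense}). Hence
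\[
\E\nu(g)^2\le(1+2/M)^L\le1+4L/M,
\]
and $\E|\nu(g)-1|\le2\sqrt{L/M}$. Define
\[
U(\nu)_b:=\sum_{\alpha\in\mathcal A_b}c_\alpha\prod_{i\in I_\alpha}\frac{\nu_i(\zeta_{\alpha,i})}{\mu_i(\zeta_{\alpha,i})}.
\]
Each product has mean $1$ and is independent of $\nu(g_\alpha)$. Therefore
\[
\E\|W(\nu)-U(\nu)\|\le n2^{-k}+2\sqrt{L/M}.
\]
The same holds for $\nu^S$, which has the same law as $\nu$.

{\bf III}. {\em Replacing the inputs in $S$.} The term $\alpha$ is the same in $U(\nu)$ and $U(\nu^S)$ unless $S$ meets $I_\alpha$. This has probability at most $pk$. Given $S$, the term has mean $c_\alpha$ in both. So $\E\|U(\nu^S)-U(\nu)\|\le2pk$. Together with {\bf II}, this proves (\ref{key}). \ep

\subsection{Third order transition probability tensors}

\begin{Theorem}\label{thm-model}
There is an absolute constant $C_0$ with the following property. Let $P$ be any third order $n$ dimensional transition probability tensor, let $1/\eps$ be a positive integer, and put $\Lambda:=\eps^{-1}\log_22n$. There are an integer $2\le D\le C_0\eps^{-1}\log_2\Lambda$ and a directed graph $\Gamma$ with $V\le\exp(\Lambda^{C_0/\eps})$ vertices, each edge of which is labelled by a sequence of $D$ points of $\Delta_n$, such that:
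\begin{itemize}
\item[(a)] The labels along any infinite path concatenate to an $\eps$-trajectory.
\item[(b)] For every trajectory $x$ and all $\varphi_0,\varphi_1,\ldots\in[-1,1]^n$, there is an infinite path whose $\eps$-trajectory $y$ satisfies
\[
|\varphi_s^T(y_s-x_{D+s})|\le\eps\quad\mbox{for all }s\ge0.
\]
\end{itemize}
If $P$ is rational of bit length $b$, then $\Gamma$ and its labels can be computed exactly in time $\exp(\Lambda^{C_0/\eps})\,b^{O(1)}$.
\end{Theorem}

\noindent{\bf Proof.} The proof has five parts.

{\bf I}. {\em The graph.} Put $\gamma:=\eps/4$, $\eta:=\eps/256$, and
\[
k:=\lceil\log_2(2n/\eta)\rceil,\qquad D:=1+\tfrac2\gamma\lceil\log_2(2k/\eta)\rceil,\qquad L_0:=2^{D+1},
\]
\[
M:=16L_0/\eta^2,\qquad N:=(2ML_0^3)^2/\eta.
\]
Then $D=O(\eps^{-1}\log\Lambda)$ and $N\le\Lambda^{O(1/\eps)}$. A vertex is a pair $A=(A_0,A_1)$ of lists of $N$ states, so $V=n^{2N}$. Let $a^A$ be the trajectory that starts from the empirical distributions of $A_0$ and $A_1$. For vertices $A$ and $B$, define $u_0:=a^A_D$, $u_1:=a^A_{D+1}$ and
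\begin{equation}\label{splice}
u_s:=(1-\gamma)Pu_{s-1}u_{s-2}+\gamma a^B_s,\qquad2\le s\le D+1.
\end{equation}
There is an edge $A\to B$ if $\|u_s-a^B_s\|\le\eps/4$ for $s=D$ and $s=D+1$. Its label is $(u_0,\ldots,u_{D-1})$. For rational $P$, all these numbers have $2^{O(D)}b^{O(1)}$ bits, which gives the running time.

Each step of (\ref{splice}) has error at most $2\gamma=\eps/2$. The next label on a path begins with $a^B_D,a^B_{D+1}$ in place of $u_D,u_{D+1}$. This adds at most $\eps/2$ to the error of either step. So (a) holds.

{\bf II}. {\em Trees.} The {\em tree of time $s$} has a root of time $s$. A node of time $t\ge2$ has two children, of times $t-1$ and $t-2$. Nodes of time $0$ or $1$ are leaves. Give the leaves independent states with laws $x_0$ or $x_1$, according to their times, and let each inner node draw its state from $P$ given its children. Then the root has law $x_s$. There are at most $2^s$ leaves, and each has at least $(s-1)/2$ inner nodes above it.

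The same tree represents (\ref{splice}). Mark each inner node independently with probability $\gamma$, and let $S$ be the set of leaves with no marked node above them. Give a leaf $i$ of time $t_i$ the law $a^A_{D+t_i}$ if $i\in S$, and the law $a^B_{t_i}$ otherwise. By induction on $s$, the root has law $u_s$: if it is marked, its law is $a^B_s$, and if not, its two subtrees are independent.

{\bf III}. {\em Random vertices.} Fix a trajectory $x$. Let the lists $A_0,A_1,B_0,B_1$ consist of independent draws from $x_0,x_1,x_D,x_{D+1}$, respectively. For $s\le D+1$, call $x_s$ the {\em target} of $a^A_s$, and $x_{D+s}$ the target of $a^B_s$ and of $u_s$.

\vspace{1mm}
{\it {\bf Fact.} Take $q$ draws, independent given $A$ and $B$, each from one of these distributions. Their unconditional joint law is within $(qL_0^2)^2/N$, in the $1$-norm, of the product of their targets.}
\vspace{1mm}

Indeed, by {\bf II} each draw is produced by a tree with at most $L_0^2$ leaves, and each leaf reads a uniformly random position in one of the four lists. Some position is read twice with probability at most $(qL_0^2)^2/(2N)$. Condition on the marks and on positions that are all distinct. Then the entries read are independent with the laws $x_0,x_1,x_D,x_{D+1}$, so the draws are independent and have their target laws.

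{\bf IV}. {\em A random pair is likely to be a good edge.} Let $s\in\{D,D+1\}$. Let $W$ be the kernel from the leaves to the root of the tree of time $s$, which has $L\le L_0$ leaves. For the set $S$ of {\bf II},
\[
\Prob(i\in S)\le p:=(1-\gamma)^{(D-1)/2}\le\eta/(2k).
\]
Given $A$ and $B$, let $\nu_i$ and $\nu_i'$ be the empirical distributions of $M$ draws from $a^B_{t_i}$ and $a^A_{D+t_i}$, respectively, with all draws independent. Since $W$ is multilinear,
\[
u_s-a^B_s=\E[\,W(\nu^S)-W(\nu)\,|\,A,B\,].
\]
Both $a^B_{t_i}$ and $a^A_{D+t_i}$ have the target $\mu_i:=x_{D+t_i}$. By the Fact, the joint law of the $2LM$ draws is within $\eta$ of the law in Lemma \ref{lem-key}. Each of the three terms in (\ref{key}) is at most $\eta$. Hence
\[
\E\|u_s-a^B_s\|\le4\eta=\eps/64.
\]
By Markov's inequality, $A\to B$ fails to be an edge with probability at most $1/8$.

Next let $0\le s<D$. The Fact with $q=2$ gives $\E(\varphi_s^T(u_s-x_{D+s}))^2\le16L_0^4/N$. So the probability that $|\varphi_s^T(u_s-x_{D+s})|>\eps$ for some such $s$ is at most $16DL_0^4/(N\eps^2)\le1/8$.

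{\bf V}. {\em An infinite path.} Draw independent vertices $A^{(j)}$, $j\ge0$, with lists sampled from $x_{jD}$ and $x_{jD+1}$. Call a pair of vertices {\em $j$-good} if it is an edge whose label satisfies
\[
|\varphi_{jD+s}^T(u_s-x_{(j+1)D+s})|\le\eps\quad\mbox{for }0\le s<D.
\]
By {\bf IV}, applied to the shifted trajectory, $(A^{(j)},A^{(j+1)})$ is $j$-good with probability at least $3/4$. Let $G_0$ be the set of all vertices. Let $G_{j+1}$ be the set of $B$ such that $(A,B)$ is $j$-good for some $A\in G_j$. By independence,
\[
\Prob(A^{(j)}\in G_j)\,\Prob(A^{(j+1)}\notin G_{j+1})\le1/4.
\]
By induction, $\Prob(A^{(j)}\in G_j)\ge1/2$ for all $j$. Thus there are arbitrarily long paths whose $j$-th edge is $j$-good for every $j$. Since $\Gamma$ is finite, K\"onig's lemma gives an infinite one. This proves (b). \ep

\vspace{2mm}
Let $Y$ be the set of all points in the labels of those edges of $\Gamma$ that lie on a directed cycle. It is nonempty by (b). It locates the long-run behaviour of the process, whether or not the process converges.

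\begin{Corollary}\label{cor-Y}
Every point of $Y$ lies on a periodic $\eps$-trajectory. Every trajectory is within $\eps$ of the convex hull of $Y$ at all but at most $D(V+1)$ times.
\end{Corollary}

\noindent{\bf Proof.} The first claim follows from (a). For the second, duality gives $\varphi_s\in[-1,1]^n$ such that the distance from $x_{D+s}$ to the convex hull is $\varphi_s^Tx_{D+s}-\max_{y\in Y}\varphi_s^Ty$. Take the path given by (b). The distance is at most $\eps$ whenever $y_s\in Y$. An edge that lies on no cycle leaves a strongly connected component for good, so the path has fewer than $V$ such edges. \ep

\section{Convergence of the second order Markov process}

\hspace{4mm} In this section, we combine the finite model with the local estimates of Section 2. The constant $C$ in (\ref{B}) is taken sufficiently large.

\begin{Theorem}\label{thm-mix}
Suppose that $\kappa(P)\le K$ for an integer $K\ge1$. Then every trajectory satisfies
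\[
\|x_s-x^*\|\le2^{-j}\quad\mbox{for all $j\ge0$ and }s\ge B(n,K)+13Kj.
\]
\end{Theorem}

\noindent{\bf Proof.} Apply Corollary \ref{cor-Y} with $\eps=1/(8K^2)$. By (\ref{kappa}), all points of $Y$ are within $K\eps$ of $x^*$. So $\|x_s-x^*\|\le(K+1)\eps\le\frac1{4K}$ at all but at most $D(V+1)$ times. Cut time into blocks of length $\ell=12K+1$. Some block that starts no later than $\ell D(V+1)\le B(n,K)$ contains no exceptional time. Lemma \ref{lem-loc}(b) completes the proof. \ep

\vspace{2mm}
We now state the test. It does not need to know $x^*$.

\begin{Algorithm}\label{algo} (A Convergence Test)
\begin{description}
\item[Step 0] Given a rational $P$ and an integer $K\ge1$, set $\sigma:=416K^2$ and $\eps:=1/(24K\sigma)$.
\item[Step 1] Compute $\Gamma$ and $Y$, and choose $z\in Y$.
\item[Step 2] If $\|y-z\|>2K\eps$ for some $y\in Y$, answer ``$\kappa(P)>K$'' and stop.
\item[Step 3] If $\sum_{s=0}^{2\sigma}\|J_z^s\|>\sigma$, answer ``$\kappa(P)>K$''. Otherwise answer ``$P$ is uniformly convergent''.
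\end{description}
\end{Algorithm}

\begin{Theorem}\label{thm-test}
For every rational $P$ of bit length $b$ and every integer $K\ge1$, Algorithm \ref{algo} runs in time $B(n,K)\,b^{O(1)}$, and its answer is true. In particular, it certifies the convergence of every rational $P$ with $\kappa(P)\le K$.
\end{Theorem}

\noindent{\bf Proof.} The unit ball of $Z\times Z$ is the convex hull of the points $\frac12(e_i-e_j,e_k-e_l)$. So the norms in Step 3 can be computed exactly, and the running time follows from Theorem \ref{thm-model}.

{\bf Part I} Suppose that $\kappa(P)\le K$. All points of $Y$ are within $K\eps$ of $x^*$, so the algorithm passes Step 2. Also $\|J_z-J_{x^*}\|\le2K\eps\le1/\sigma$. By Lemma \ref{lem-loc}(c) and Lemma \ref{lem-pert}, $\sum_s\|J_z^s\|\le\sigma$. So the answer ``$\kappa(P)>K$'' is not given.

{\bf Part II} Suppose that the algorithm answers that $P$ is uniformly convergent. By Step 3, $\|J_z^t\|\le\frac12$ for some $1\le t\le2\sigma$. Consequently $\sum_{s\ge0}\|J_z^s\|\le2\sigma$. By Step 2 and Corollary \ref{cor-Y}, every trajectory is within $3K\eps$ of $z$ at all but at most $D(V+1)$ times.

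Brouwer's theorem gives $x^*\in\Delta_n$ with $Px^*x^*=x^*$. This is a constant trajectory, so $\|x^*-z\|\le3K\eps$. For any trajectory, put $d_s:=(x_{s+1}-x^*,x_s-x^*)$. Then $d_{s+1}=(J_z+E_s)d_s$, where
\[
E_s(u,v):=\big(Pu(x_s-z)+P(x^*-z)v,\;0\big).
\]
We have $\|J_z+E_s\|\le2$ for all $s$, and $\|E_s\|\le6K\eps=\frac1{4\sigma}$ outside the exceptional times. Apply Lemma \ref{lem-pert}, with $2\sigma$ in place of $\sigma$, to each interval between exceptional times. The number of these times is bounded independently of the trajectory. Hence $\|d_s\|\le c\,(1-\frac1{4\sigma})^s$, with $c$ independent of the trajectory. \ep

\vspace{2mm}
The next result shows that the test is complete. When run with $K=1,2,\ldots$, it eventually certifies every uniformly convergent rational tensor, and no other.

\begin{Proposition}\label{prop}
$P$ is uniformly convergent if and only if $\kappa(P)<\infty$.
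\end{Proposition}

\noindent{\bf Proof.} One direction is Theorem \ref{thm-mix}. For the other, suppose that $\|x_s-x^*\|\le c\rho^s$ for all trajectories. Put $J:=J_{x^*}$, $h_s:=x_s-x^*$ and $d_s:=(h_{s+1},h_s)$. Then
\[
d_{s+1}=Jd_s+q_s,\qquad q_s:=(Ph_{s+1}h_s,\,0).
\]

We claim that the spectral radius $r$ of $J$ is less than $1$. Suppose not. Choose $0<\theta<1$ with $(r+\theta)^{1+\theta}\rho^{1-\theta}<r$. We have $\|q_s\|\le c\rho^s\|d_s\|$, and $\sum c\rho^s<\infty$. Using a norm in which $\|J\|\le r+\theta$, we obtain $\|d_s\|\le c'(r+\theta)^s\|d_0\|$ for all trajectories. Let $\pi\ne0$ be a complex linear functional with $\pi J=\lambda\pi$ and $|\lambda|=r$. Since $d_s\to0$,
\[
|\pi(d_0)|=\Big|\sum_{s\ge0}\lambda^{-s-1}\pi(q_s)\Big|\le\|\pi\|\sum_{s\ge0}r^{-s}\|d_s\|^{1+\theta}(c\rho^s)^{1-\theta}=O(\|d_0\|^{1+\theta}).
\]
Take $d_0=\eta(e_i-x^*,0)$ or $d_0=\eta(0,e_i-x^*)$, and let $\eta\to0$. These directions span $Z\times Z$, so $\pi=0$, a contradiction.

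Thus $\sigma:=\sum_s\|J^s\|<\infty$. Choose $t$ with $c\rho^t\le\frac1{4\sigma}$, and put $\eps_0:=2^{-t}/(4\sigma)$. Let $y$ be an $\eps$-trajectory with $\eps\le\eps_0$. By (\ref{drift}), started at time $s-t$, we have $\|y_s-x^*\|\le\frac1{2\sigma}$ for $s\ge t$. The deviations of $y$ satisfy the recursion above with $\|q_s\|\le\|d_s\|^2+\eps$. So $H:=\limsup\|y_s-x^*\|$ satisfies $H\le\sigma(H^2+\eps)\le H/2+\sigma\eps$. For $\eps>\eps_0$ we use $H\le2$. Hence $\kappa(P)\le\max\{2\sigma,2/\eps_0\}$. \ep

\section{Slowly converging examples}

\hspace{4mm} In this section, we show that quasi-polynomial bounds are necessary. We use the Exponential Time Hypothesis \cite{ip} in the form that satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $2^{o(N)}$.

\begin{Theorem}\label{thm-low}
There are absolute constants $K_0$ and $c_0>0$ such that the following hold.
\begin{itemize}
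\item[(a)] For infinitely many $n$, there is a transition probability tensor with entries in $\{0,1\}$, with $\kappa(P)\le K_0$, and with mixing time at least $n^{c_0\log n}$.
\item[(b)] Under the Exponential Time Hypothesis, no algorithm running in time $n^{o(\log n)}$ distinguishes tensors with $\kappa(P)\le K_0$ from tensors that have a divergent trajectory, even if all entries lie in $\{0,1\}$.
\end{itemize}
\end{Theorem}

The idea is to store an $r\times r$ matrix $G$ over $\F_2$ as the uniform distribution on $\{(u,Gu)\}$. A state then has $O(r)$ bits, while the distribution holds $r^2$ bits. Adding two independent samples preserves this distribution. Small perturbations can destroy the linear equations that it satisfies, but cannot create new ones.

\vspace{2mm}
\noindent{\bf Proof.} Fix a 3-CNF formula $f$, without repeated clauses, whose variables are the $r^2$ entries of $G$. Write $G_i$ for the $i$-th row. The proof has five parts.

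{\bf I}. {\em A program.} We use the instructions {\sc search}$(i)$, {\sc take}, {\sc verify}$(i,\rho)$, {\sc refute}$(\rho)$, {\sc write}$(i,a)$ and {\sc halt}, where $i\in[r]$ and $\rho,a\in\F_2^r$. To {\em read row $i$} means to execute {\sc search}$(i)$ $10r$ times, then {\sc take}, which returns some $\rho$, and then {\sc verify}$(i,\rho)$. The instruction {\sc write}$(i,a)$ is meant to add $a$ to $G_i$. The program repeats the following pass.
\begin{enumerate}
\item Execute {\sc refute}$(\rho)$ for each $\rho\ne0$.
\item Evaluate $f(G)$ clause by clause, reading rows as needed. If it is true, begin a new pass.
\item Otherwise add one to $G$, regarded as a binary counter with $r^2$ digits, by reading and writing one row at a time. On overflow, {\sc halt}. If there is no overflow, begin a new pass.
\end{enumerate}
The control state holds a program position, loop indices, $O(1)$ rows and $O(1)$ bits. So the set $Q$ of control states has size $2^{O(r)}$. All loops within a pass are bounded. Hence from any control state, whatever {\sc take} returns, the program reaches a new pass or {\sc halt}.

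{\bf II}. {\em A rule with $m$ inputs.} Let $\Sigma$ consist of a dead symbol $\bot$ and all tuples $(q,w,h,g)$ with
\[
q\in Q,\quad w=(u,v)\in\F_2^r\times\F_2^r,\quad h\in[r]\times\F_2^r,\quad g\in\F_2^r\cup\{?\}.
\]
Among $m$ symbols, say that $q$ has a {\em quorum} if at least $2m/3$ of them have control state $q$. Put $\eta:=10^{-4}$. Choose an absolute constant $m\ge21$ such that, for independent symbols each having control state $q$ with probability $p$,
\begin{equation}\label{quorum}
\Prob(\mbox{quorum})\le\eta p\ \mbox{ if }p\le0.6,\qquad\Prob(\mbox{quorum})\ge1-\eta\ \mbox{ if }p\ge0.99.
\end{equation}
This is possible by exponential tail bounds for the binomial distribution, since the first probability is at most $pm\,\Prob(\mathrm{Bin}(m-1,0.6)\ge2m/3-1)$.

We define a map $\Sigma^m\to\Sigma$. If there is no quorum, the output is $\bot$. Otherwise let $q$ have the quorum, and number the first $14$ inputs with control state $q$ by superscripts $1,\ldots,14$. The default output data are
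\[
w:=w^1+w^2,\qquad h:=h^3,\qquad g:=\;?.
\]
The instruction of $q$ then acts as follows.
\begin{itemize}
\item {\sc search}$(i)$ sets $g:=\rho$ if $h^4=(i,\rho)$ for some $\rho$, and $g:=g^4$ otherwise.
\item {\sc take} fails if $g^5=\;?$, and otherwise returns $g^5$.
\item {\sc verify}$(i,\rho)$ fails unless $v_i^j=\rho^Tu^j$ for all $j=5,\ldots,14$.
\item {\sc refute}$(\rho)$ fails if $\rho^Tu^j=0$ for all $j=5,\ldots,14$.
\item {\sc write}$(i,a)$ adds $a^Tu$ to $v_i$. If $h=(i,\rho)$, it also replaces $h$ by $(i,\rho+a)$.
\item {\sc halt} fails.
\end{itemize}
On failure the output is $\bot$. Otherwise the control state advances according to the program. Let $\Phi(z)$ be the law of the output when the inputs are independent with law $z$.

Given a quorum for $q$, the $14$ selected inputs are independent, with the law $z$ conditioned on $q$. Failure and the next control state depend only on inputs $5,\ldots,14$. They are therefore independent of the output data, which depend only on inputs $1,\ldots,4$.

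{\bf III}. {\em Exact orbits run the program.} Fix $G$. Let $z_0$ have its control state at the start of a pass, $g=\;?$, and $w,h$ independent and uniform on $\{(u,Gu)\}$ and $\{(i,G_i)\}$. By induction, the following hold for $\Phi^t(z_0)$ until {\sc halt} is executed.

The living symbols have mass at least $0.99$, and all have the control state of the correct execution at step $t$. Conditioned on being alive, $w,h,g$ are independent, and $w,h$ are uniform as above for the current matrix $G$. After $j$ consecutive instructions {\sc search}$(i)$, the symbol $g$ is $?$ with probability $(1-1/r)^j$ and is $G_i$ otherwise.

Indeed, {\sc take} fails with probability at most $e^{-10}$, {\sc refute} fails with probability $2^{-10}$, and {\sc verify} never fails. By (\ref{quorum}), the new living mass is at least $(1-\eta)(1-2^{-10})>0.99$. The statements about the data follow from the independence noted in {\bf II}.

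{\bf IV}. {\em If $f$ is unsatisfiable, all perturbed orbits die.} Let $\|z_{t+1}-\Phi(z_t)\|\le\beta\le\eta$ for all $t$, and let $\alpha_t$ be the living mass of $z_t$. We claim that
\begin{equation}\label{die}
\limsup\alpha_t\le2\beta.
\end{equation}
If at some time every control state has mass at most $0.6$, then by (\ref{quorum}) we have $\alpha_{t+1}\le\eta\alpha_t+\beta$ from that time on, and (\ref{die}) follows. So suppose that for every $t$ some control state $q_t$ has mass more than $0.6$. We derive a contradiction.

The other control states have a quorum with total probability at most $\eta$. Therefore, with probability at least $0.6-\eta-\beta>\frac12$, the state $q_t$ has a quorum and its instruction succeeds with next state $q_{t+1}$. In particular, $(q_t)$ is an infinite run of the program, with arbitrary values returned by {\sc take}.

Let $\nu_t$ be the law of $w$ under $z_t$ conditioned on $q_t$. Let $A_t$ be the invertible linear map that the instruction of $q_t$ applies to $w$; it is the identity except for {\sc write}. By the independence in {\bf II}, $\nu_{t+1}$ is within
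\[
2(\eta+\beta)/0.6\le\theta:=10^{-3}
\]
of the law of $A_t(w^1+w^2)$, where $w^1,w^2$ are independent with law $\nu_t$.

For a linear functional $\xi_0$ on $\F_2^{2r}$, put $\xi_{t+1}:=\xi_t\circ A_t^{-1}$ and $c_t:=\E_{\nu_t}(-1)^{\xi_t(w)}$. Then
\[
|c_{t+1}-c_t^2|\le\theta.
\]
If $2\theta<|c_t|<1-2\theta$, then $|c_{t+1}|\le|c_t|-0.9\,\theta$. If $|c_t|\le2\theta$, then $|c_{t+1}|\le2\theta$. Also $c_{t+1}\ge-\theta$. There are finitely many functionals. So from some time on, each functional is either {\em frozen}, with $c_t\ge1-2\theta$, or {\em free}, with $|c_t|\le2\theta$, and $\xi_{t+1}$ has the same status as $\xi_t$. The sum of two frozen functionals has bias at least $1-4\theta$, so it is frozen.

At these late times the tests are reliable. If $v_i+\rho^Tu$ is free, then {\sc verify}$(i,\rho)$ succeeds with probability at most $(\frac12+\theta)^{10}<\frac12$. If $\rho^Tu$ is frozen, then {\sc refute}$(\rho)$ succeeds with probability at most $10\,\theta<\frac12$. Thus, after item 1 of a late pass, all functionals $\rho^Tu$ with $\rho\ne0$ are free. They remain free, because every $A_t$ fixes $u$.

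It follows that for each $i$ there is at most one $\rho$ with $v_i+\rho^Tu$ frozen. Call it $G_i$. If there is none, then row $i$ can never be read again, and we choose $G_i$ arbitrarily. The instruction {\sc write}$(i,a)$ changes $G_i$ to $G_i+a$ and leaves the other rows unchanged. Every read of row $i$ returns $G_i$, since it passes {\sc verify}. So the run is from now on a correct execution on the matrix $G$. As $f$ is unsatisfiable, the counter overflows and {\sc halt} is executed. This contradiction proves (\ref{die}).

{\bf V}. {\em From the rule to a tensor.} The {\em weight} of a word in the letters $1,2$ is the sum of its letters. Let $\Omega$ be the set of words of weight less than $m$, including the empty word. There are at least $m$ words of weight exactly $m$; fix $m$ of them. A state of the chain is a labelling $\Omega\to\Sigma$. So $n=|\Sigma|^{|\Omega|}=2^{\Theta(r)}$.

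Given states $j$ and $k$, label the word $1\omega$ by $j(\omega)$ and the word $2\omega$ by $k(\omega)$. This labels all nonempty words of weight at most $m$. Label the empty word by applying the rule of {\bf II} to the labels of the $m$ fixed words. Let $i$ be the restriction of this labelling to $\Omega$, and put $p_{ijk}:=1$. All other entries are $0$. The tensor $P$ can be written down in time $2^{O(r)}$. Let $x^*$ be the point mass at the constant labelling $\bot$. It satisfies $Px^*x^*=x^*$.

For $x\in\Delta_n$, let $\psi x$ be the law of the label of the empty word. In the tree of time $s\ge m+1$, a word of weight $l\le m$ leads from the root to a node of time $s-l$. The label given to this word at the root is the label of the empty word at that node. Distinct words of weight $m$ lead to disjoint subtrees. Hence, for every trajectory and $s\ge m+1$,
\begin{equation}\label{sim}
\psi x_s=\Phi(\psi x_{s-m}),
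\end{equation}
and under $x_s$ the label of a word of weight $l<m$ has law $\psi x_{s-l}$.

Suppose that $f$ is unsatisfiable. Let $y$ be an $\eps$-trajectory with $\beta:=2^{m+1}\eps\le\eta$. Compare it with the trajectory started from $y_{s-m-1},y_{s-m}$. By (\ref{drift}) and (\ref{sim}), $\|\psi y_s-\Phi(\psi y_{s-m})\|\le\beta$. So (\ref{die}) applies to each residue class of $s$ modulo $m$. By the same comparison, each label is alive under $y_s$ with probability at most $4\beta$ for large $s$. Therefore $\limsup\|y_s-x^*\|\le8|\Omega|\beta$. For larger $\eps$ we use $\|y_s-x^*\|\le2$. This gives $\kappa(P)\le K_0$ for an absolute constant $K_0$.

To prove (a), take any unsatisfiable $f$, and start with $\psi x_1=z_0$ as in {\bf III} for $G=0$. The program makes $2^{r^2}$ passes. By (\ref{sim}), $\|x_{1+tm}-x^*\|\ge1.98$ for all $t\le2^{r^2}$. Since $n=2^{\Theta(r)}$, the mixing time is at least $n^{c_0\log n}$.

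To prove (b), let $f$ have $N$ variables and take $r=\lceil\sqrt N\rceil$. If $f$ is unsatisfiable, then $\kappa(P)\le K_0$. If $f$ is satisfiable, start as in {\bf III} with a satisfying $G$. Then the program cycles forever through distinct control states, each carrying mass at least $0.99$ in its turn, so the trajectory diverges. An algorithm with running time $n^{o(\log n)}$ would thus decide satisfiability in time $2^{o(N)}$. \ep

\vspace{2mm}
For each fixed $K\ge K_0$, Theorems \ref{thm-mix} and \ref{thm-low} place the largest mixing time of a chain with $\kappa(P)\le K$ between $\exp(c(\log n)^2)$, for some $c>0$ and infinitely many $n$, and $\exp((\log n)^{O(K^3)})$. We have not determined the exact power of $\log n$, nor whether it must grow with $K$. The constants in Algorithm \ref{algo} are large, and we make no claim about its practical efficiency.

\end{document}
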